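\documentclass{article}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

\title{A short proof of the $d^2/\sqrt n$ rate for noisy, convex, zeroth-order optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the minimisation of a convex function $f:\X\to[0,1]$, defined on a bounded convex set $\X\subset\mathbb R^d$, from $n$ adaptively chosen noisy evaluations. Carpentier~\cite{carpentier} showed that an error of order $d^2/\sqrt n$, up to logarithmic factors, can be reached with high probability. We give a short and elementary proof of this guarantee, which needs no assumption on the position of the minimum or on the diameter of $\X$. The algorithm is a single loop that moves an ellipsoid slightly at each round, and the same formula accounts for the observations and for the constraint. Its analysis rests on one integration by parts, Hadamard's inequality and the Azuma--Hoeffding inequality.
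\end{abstract}

\section{Introduction}

Let $d\geq 1$, let $\X\subset\mathbb R^d$ be a known bounded convex set of positive volume, and let $f:\X\to[0,1]$ be an unknown convex function. A learner may query $f$ at most $n$ times, one point after the other. A query at $x_t\in\X$ returns a number $y_t\in[0,1]$ whose conditional expectation, given $x_t$ and the past, is $f(x_t)$. The learner then recommends a point $\hat x\in\X$, and is judged on the (simple) \textit{regret}
$$f(\hat x)-f^*,\qquad\text{where } f^*=\inf_{x\in\X}f(x).$$

A regret of order $\mathrm{poly}(d)/\sqrt n$ was first obtained in~\cite[Chapter 9]{nemirovski}; we omit logarithmic factors throughout this discussion. Work on the cumulative regret~\cite{agarwal,bubeck,lattimore2020} then brought the rate down to $d^{2.5}/\sqrt n$. Carpentier~\cite[Theorem 3.1]{carpentier} reached $d^2/\sqrt n$ with a noisy centre of gravity method, assuming that $\X$ contains a ball around a minimiser. Her proof uses the Kannan--Lov\'asz--Simonovits bounds on isotropic bodies, a robust form of Gr\"unbaum's inequality, and a recursive multi-scale search for a point at which a smoothed gradient gives a valid cut. The account of cutting plane methods in~\cite[Chapter 9]{lattimorebook} likewise combines volume estimates with sub-routines, there for infinite-armed bandits, gradient estimation and best arm identification.

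A second family of methods adapts the online Newton step~\cite{hazan} to noisy evaluations~\cite{lattimoregyorgy,fokkema}. It now gives $d^{1.5}/\sqrt n$ on every convex body, as a consequence of bounds for the harder adversarial problem~\cite{bakhtiari,he}. These methods draw points that may fall outside $\X$. Even for a fixed $f$, the constrained versions therefore work with an unbounded convex extension of $f$, built from the Minkowski functional of a suitably positioned copy of $\X$, and must control the resulting estimators. Very recently the exponent of $d$ was lowered to $1+1/(2\sqrt2)$ by a two-stage procedure whose first stage is such a Newton method~\cite{obozov}. The best lower bound that we know has exponent $5/4$~\cite{rajaraman,obozov}.

Our contribution is a simpler proof of the guarantee of~\cite{carpentier}, through a different algorithm. We show that with probability at least $1-\delta$ its regret is at most of order
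$$d^2\log(2nd)\sqrt{\frac{\log(2d/\delta)}{n}}.$$
The algorithm samples from an ellipsoid, and only when this ellipsoid lies in $\X$. Otherwise it makes no query, and acts as if it had observed the worst possible value, $1$, in a direction in which the ellipsoid leaves $\X$. All observations are then in $[0,1]$, and both kinds of round satisfy the same inequality. There is no extension of $f$, no sub-routine, no projection and no restart, and the only theorem on convex sets that we use is the existence of a separating hyperplane.

Several ingredients are known. The closest algorithm is that of He and Zhang~\cite[Section 5]{he}, who already use bounded perturbations $z$, a matrix of the form $zz^\top-c(z)I$, and an update by composition of affine maps; our update~\eqref{eq:update} is a variant of theirs. Keeping the minimiser in an ellipsoid by induction, while a log-determinant pays for the smoothing bias, is the scheme of~\cite{lattimoregyorgy,fokkema}. Lemma~\ref{lem:key} is a counterpart on the ball of a Gaussian inequality in~\cite{bakhtiari}, and estimating derivatives from one evaluation by integration by parts goes back to~\cite{nemirovski,flaxman}. Our rounds without a query are shallow cuts, as in the classical ellipsoid method~\cite{nemirovski,gls}. What we add is that such a cut is a special case of the stochastic update, together with the short analysis that this allows.

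Section~\ref{sec:prel} introduces the update and states two lemmas about it. Section~\ref{sec:alg} contains the algorithm and its regret bound. The proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminary results and notations}\label{sec:prel}

We denote by $\|\cdot\|$ the Euclidean norm, by $\B$ the open unit ball and by $\mathcal U_\B$ the uniform distribution on $\B$. The canonical basis is $e_1,\ldots,e_d$, and $e_0=0$. For an affine map $F:\mathbb R^d\to\mathbb R^d$, $\det F$ is the determinant of its linear part.

The problem is invariant under affine changes of coordinates, and we choose them as in the barycentric spanners of~\cite{awerbuch}. Among the simplices with vertices in $\X$, take one whose volume is at least half of the supremum, and send its vertices to $e_0,\ldots,e_d$. For $i\geq1$, replacing the vertex $e_i$ by $x\in\X$ multiplies the volume by $|\langle x,e_i\rangle|$, which is therefore at most $2$. So from now on
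\begin{equation}\label{eq:position}
\{e_0,e_1,\ldots,e_d\}\subset\X\subset[-2,2]^d.
\end{equation}

\subsection{An affine update and its potential}

Fix a radius $R\geq 2d$ and a step size $\eta\in(0,1/2]$. For $\|z\|\leq1$, set
$$\omega(z)=\frac{1-\|z\|^2}{2},\qquad M(z)=zz^\top-\omega(z)I.$$
Given such a $z$ and a number $y\in[0,1]$, we update an affine map $F$ with $\det F>0$ to the affine map
\begin{equation}\label{eq:update}
F^+(x)=F(x)+\eta y\,\big[M(z)F(x)+Rz\big].
\end{equation}
We follow the effect of the update on a point $x$ through the potential
$$\Phi(F,x)=\tfrac12\|F(x)\|^2-2R\log\det F.$$
To first order in $\eta$, the potential changes by $\eta y\,\psi(z,F(x))$, where
$$\psi(z,w)=\langle w,M(z)w+Rz\rangle-2R\tr M(z).$$
The first lemma makes this precise.

\begin{lemma}\label{lem:step}
We have $\det F^+>0$. Moreover, if $w=F(x)$ satisfies $\|w\|\leq R$, then $\|F^+(x)\|\leq2R$, $|\psi(z,w)|\leq3R^2$, and
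$$\Phi(F^+,x)-\Phi(F,x)\leq\eta y\,\psi(z,w)+3\eta^2R^2.$$
\end{lemma}

\subsection{Effect of one evaluation of a convex function}

The second lemma is the core of the argument. Suppose that $z$ is uniform in the ball and that $y$ is an evaluation of a convex function at $z$. Then, on average and to first order, the potential decreases at each point within distance $R$ that is better than the centre of the ball.

\begin{lemma}\label{lem:key}
Let $\mathcal Z$ be a convex set containing $\B$, and let $g:\mathcal Z\to[0,1]$ be convex. For every $w\in\mathcal Z$ with $\|w\|\leq R$,
$$\E_{Z\sim\mathcal U_\B}\big[g(Z)\,\psi(Z,w)\big]\leq\frac{R}{d+2}\big[g(w)-g(0)\big].$$
\end{lemma}

The inequality has no bias term, and no condition on the gap between $g$ and its local averages. This is why we never have to search for a good cutting point. Both lemmas are proved in Subsection~\ref{sub:lemmas}.

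\section{Algorithm}\label{sec:alg}

The algorithm maintains an affine map $F_t$, which describes two concentric ellipsoids. The small one, $\{x:\|F_t(x)\|<1\}$, is where we sample. The large one, $\{x:\|F_t(x)\|\leq R\}$, is meant to contain a small simplex of near-optimal points. Two facts support each other:
\begin{enumerate}
\item while the simplex is in the large ellipsoid, this ellipsoid cannot have a tiny volume, so $\log\det F_t$ is bounded from above;
\item while $\log\det F_t$ is bounded from above, the downward drift of the potential keeps the simplex in the large ellipsoid.
\end{enumerate}
The potential then stays in a range of order $R^2$. Its drift is at least proportional to the regret of the centres, so the centres must be good on average.

\subsection{Part 1: the two kinds of round}

Round $t$ produces a vector $Z_t$, a number $y_t\in[0,1]$ and a candidate $c_t\in\X$.
\begin{itemize}
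\item If $\B\subset F_t(\X)$, it is a \textit{query round}. We draw $Z_t\sim\mathcal U_\B$ independently of the past, and obtain $y_t$ by querying $f$ at $F_t^{-1}(Z_t)$. The candidate is the centre $c_t=F_t^{-1}(0)$.
\item Otherwise it is a \textit{cutting round}. Some point of $\B$ lies outside the convex set $F_t(\X)$, and separating the two gives a unit vector $Z_t$ (chosen by any measurable rule) such that
\begin{equation}\label{eq:cut}
\langle Z_t,F_t(x)\rangle\leq1\quad\text{for all }x\in\X.
\end{equation}
We make no query, and set $y_t=1$ and $c_t=0$.
\end{itemize}

\subsection{Part 2: final algorithm}

Given the budget $n\geq1$ and a confidence parameter $\delta\in(0,1)$, set
$$R=16d\log(16nd),\qquad \ell=\log\frac{d+1}{\delta},\qquad\eta=\frac{1}{16\sqrt{2n\ell}}.$$
Algorithm~\ref{algo} performs $n$ rounds, and hence at most $n$ queries, all of them in $\X$.

\begin{algorithm}[ht]
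\caption{Stochastic ellipsoid method}\label{algo}
\begin{algorithmic}[1]
\Require $(n,\delta)$, and $\X$ in the coordinates~\eqref{eq:position}
\Ensure $\hat x\in\X$
\State Let $F_1$ be the identity map
\For{$t=1,\ldots,n$}
\If{$\B\subset F_t(\X)$}
\State Draw $Z_t\sim\mathcal U_\B$, query $f$ at $F_t^{-1}(Z_t)$ to get $y_t$, and set $c_t=F_t^{-1}(0)$
\Else
\State Take a unit vector $Z_t$ satisfying~\eqref{eq:cut}, and set $y_t=1$ and $c_t=0$
\EndIf
\State Set $F_{t+1}(\cdot)=F_t(\cdot)+\eta y_t\big[M(Z_t)F_t(\cdot)+RZ_t\big]$
\EndFor
\State {\bf return} $\hat x=\frac1n\sum_{t\leq n}c_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, the output of Algorithm~\ref{algo} satisfies
$$f(\hat x)-f^*\leq182\,d(d+2)\log(16nd)\sqrt{\frac{\log((d+1)/\delta)}{n}}.$$
\end{theorem}

The proof is in Subsection~\ref{sub:main}. In~\cite{carpentier}, $\X$ is assumed to contain a ball of radius $r$ around a minimiser, and the rate is $\mathrm{poly}(L)\,d^2\log(1/\delta)^{3/2}/\sqrt n$ with $L=\log(nd\,\mathrm{diam}(\X)/r)$. As $L\geq\log(2nd)$, our bound is at most a constant times $L^{3/2}d^2\log(1/\delta)^{1/2}/\sqrt n$ for $\delta\leq1/2$, so it implies this rate. Subsection~\ref{sub:compare} checks that it also implies the explicit bound stated there, for every $\delta$. We do not need $\X$ to be closed or the infimum to be attained.\footnote{The algorithm also computes no barycentre. After the initial change of coordinates, a round costs $O(d^2)$ arithmetic operations and one test of whether an ellipsoid lies in $\X$. For a polytope given by $k$ inequalities, the test and the vector in~\eqref{eq:cut} cost $O(kd^2)$ operations.}

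\section{Proofs of the results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:main}

The parameters satisfy
\begin{equation}\label{eq:param}
R\geq20d,\qquad n\eta^2\leq1/256,\qquad d\log(4nR)\leq R/8.
\end{equation}
The second bound holds because $2\ell\geq1$. The third holds because $4nR=4u\log u\leq u^2$ for $u=16nd\geq16$. In particular Lemma~\ref{lem:step} applies, and $\det F_t>0$ for all $t$.

\paragraph{Step 1: A near-optimal simplex.} Fix $x^*\in\X$ with $f(x^*)\leq f^*+1/n$, and let
$$p_i=(1-1/n)x^*+e_i/n,\qquad 0\leq i\leq d.$$
By~\eqref{eq:position} and convexity, $p_i\in\X$, $\|p_i\|^2\leq4d$ and $f(p_i)\leq f^*+2/n$. Write $w_{t,i}=F_t(p_i)$ and $\Delta_t=f(c_t)-f^*\geq0$.

\paragraph{Step 2: Drift in one round.} Let $\xi_{t,i}=y_t\,\psi(Z_t,w_{t,i})\mathbf 1\{\|w_{t,i}\|\leq R\}$, and let $\E_t$ be the expectation given the rounds before $t$. These rounds determine $F_t$, $c_t$ and the kind of round $t$. We claim that whenever $\|w_{t,i}\|\leq R$,
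\begin{equation}\label{eq:drift}
\E_t\,\xi_{t,i}\leq\frac{R}{d+2}\big[f(p_i)-f(c_t)\big]\leq\frac{R}{d+2}\Big[\frac2n-\Delta_t\Big].
\end{equation}
In a query round, this is Lemma~\ref{lem:key} for $g=f\circ F_t^{-1}$ on $F_t(\X)$, since $\E_t[y_t\mid Z_t]=g(Z_t)$. In a cutting round, $y_t=1$, $M(Z_t)=Z_tZ_t^\top$, and $a=\langle Z_t,w_{t,i}\rangle$ lies in $[-R,1]$ by~\eqref{eq:cut}. So
$$\xi_{t,i}=a(a+R)-2R\leq1-R\leq-\frac{R}{d+2},$$
and the claim follows because $f(p_i)-f(c_t)\geq-1$.

\paragraph{Step 3: Concentration.} The maximal Azuma--Hoeffding inequality~\cite[Section 3]{mcdiarmid} states that for an adapted sequence with $|\xi_t|\leq b$, with probability at least $1-e^{-\ell}$, we have $\sum_{s\leq t}(\xi_s-\E_s\xi_s)\leq b\sqrt{2n\ell}$ for all $t\leq n$. By Lemma~\ref{lem:step} it applies to each of the $d+1$ sequences $(\xi_{t,i})_t$ with $b=3R^2$. Hence, with probability at least $1-\delta$,
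\begin{equation}\label{eq:azuma}
\eta\sum_{s\leq t}(\xi_{s,i}-\E_s\,\xi_{s,i})\leq\frac{3R^2}{16}\qquad\text{for all }t\leq n\text{ and all }i.
\end{equation}
We work on this event from now on.

\paragraph{Step 4: Induction on the rounds.} Let $H_t$ be the statement that $\|w_{s,i}\|\leq R$ for all $s\leq t$ and all $i$. By Step 1, $H_1$ holds. Assume $H_t$ for some $t\leq n$. We sum Lemma~\ref{lem:step} over the rounds $s\leq t$, starting from $\Phi(F_1,p_i)\leq2d$. With~\eqref{eq:drift} and~\eqref{eq:azuma}, and then~\eqref{eq:param}, this gives
$$\Phi(F_{t+1},p_i)+\frac{\eta R}{d+2}\sum_{s\leq t}\Delta_s\leq\Big[2d+\frac{2\eta R}{d+2}\Big]+\Big[\frac{3R^2}{16}+3n\eta^2R^2\Big]\leq R+\frac{R^2}{5}\leq\frac{R^2}{4}.$$
The columns of the linear part of $F_{t+1}$ are $n(w_{t+1,j}-w_{t+1,0})$ for $1\leq j\leq d$, and have norm at most $4nR$ by Lemma~\ref{lem:step}. A determinant is at most the product of the norms of the columns (Hadamard's inequality), so $2R\log\det F_{t+1}\leq2Rd\log(4nR)\leq R^2/4$. Adding the two bounds, we get for every $i$
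\begin{equation}\label{eq:final}
\frac12\|w_{t+1,i}\|^2+\frac{\eta R}{d+2}\sum_{s\leq t}\Delta_s\leq\frac{R^2}{2}.
\end{equation}
Since $\Delta_s\geq0$, this proves $H_{t+1}$.

\paragraph{Step 5: Conclusion.} By induction,~\eqref{eq:final} holds for $t=n$. By convexity of $f$,
$$f(\hat x)-f^*\leq\frac1n\sum_{s\leq n}\Delta_s\leq\frac{(d+2)R}{2\eta n}=128\sqrt2\,d(d+2)\log(16nd)\sqrt{\frac{\ell}{n}},$$
and $128\sqrt2\leq182$. \qed

\subsection{Proof of the two lemmas}\label{sub:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The matrix $M=M(z)$ is symmetric with eigenvalues in $[-1,1]$. So $\|Mw+Rz\|\leq2R$ and $|\tr M|\leq d\leq R/2$, which gives the bounds on $\|F^+(x)\|$ and $|\psi(z,w)|$. Expanding the square,
$$\tfrac12\|F^+(x)\|^2-\tfrac12\|w\|^2\leq\eta y\langle w,Mw+Rz\rangle+2\eta^2R^2.$$
Next, $\det F^+=\det(I+\eta yM)\det F>0$. Since $\log(1+s)\geq s-s^2$ for $|s|\leq1/2$,
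$$\log\det F^+-\log\det F\geq\eta y\tr M-d\eta^2.$$
Subtract $2R$ times this inequality from the previous one, and use $2d\leq R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We compare each $z\in\B$ with a point $\lambda(z)w$ of the segment $[0,w]\subset\mathcal Z$. Set
$$\lambda(z)=\frac{R+\langle z,w\rangle}{2R}\in[0,1],\qquad V(z)=\omega(z)\big(\lambda(z)w-z\big).$$
Since $\nabla\omega(z)=-z$ and $\nabla\lambda(z)=w/(2R)$,
$$-2R\dive V(z)=\big(R+\langle z,w\rangle\big)\langle z,w\rangle-\omega(z)\|w\|^2-2R\big(\|z\|^2-d\,\omega(z)\big)=\psi(z,w).$$
Being convex with values in $[0,1]$, the function $g$ is locally Lipschitz on $\B$, with $\|\nabla g(z)\|\leq1/(1-\|z\|)\leq1/\omega(z)$ almost everywhere. So $gV$ is Lipschitz on $\B$ and tends to $0$ at the boundary, and we can integrate by parts with no boundary term. Doing so, and then using convexity twice,
\begin{align*}
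\E\big[g(Z)\psi(Z,w)\big]&=2R\,\E\big[\omega(Z)\,\langle\nabla g(Z),\lambda(Z)w-Z\rangle\big]\\
&\leq2R\,\E\big[\omega(Z)\,\big(g(\lambda(Z)w)-g(Z)\big)\big]\\
&\leq2R\,\E\big[\omega(Z)\lambda(Z)\big]\big(g(w)-g(0)\big)+2R\,\E\big[\omega(Z)\big(g(0)-g(Z)\big)\big].
\end{align*}
The law of $Z$ is symmetric and $\omega$ is even. So the last term is non-positive, because $g(z)+g(-z)\geq2g(0)$. By the same symmetry, $2\E[\omega(Z)\lambda(Z)]=\E\,\omega(Z)$, which equals $1/(d+2)$ since $\E\|Z\|^2=d/(d+2)$.
\end{proof}

\subsection{Comparison with the explicit bound of~\cite{carpentier}}\label{sub:compare}

This subsection only compares constants, and is not needed for Theorem~\ref{thm:main}. With $L\geq\log2$ as in Section~\ref{sec:alg}, the parameters $N_{\mathbf{Cut}}$ and $M_{\mathbf{FCP}}$ of~\cite{carpentier} are
$$N=\frac{n\log(10/9)}{4dL}\qquad\text{and}\qquad m=1+\frac{\log(N/(2m))}{\log(17/16)}\geq1.$$
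The bound in~\cite[Theorem 3.1]{carpentier} is a maximum of four terms, of which the second is at least
$$\beta=2^{11}m\sqrt{d^3\ell/N}\geq2^{13}\,m\sqrt L\,d^2\sqrt{\ell/n}.$$
If $\beta\geq1$, every point of $\X$ has regret at most $\beta$. Otherwise $N\geq2^{21}m^2d^3$. Then $N/(2m)\geq\sqrt N$, so that $m\geq8\log N$, and also $16nd\leq608\,d^2LN\leq LN^2$. It follows that $\log(16nd)\leq\log L+m/4\leq2m\sqrt L$. The bound of Theorem~\ref{thm:main} is therefore at most $1092\,m\sqrt L\,d^2\sqrt{\ell/n}\leq\beta$.

\end{document}
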